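# How many hidden states does a blended OOM replace?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaeger introduced blended observable operator models (OOMs) as a generalization of semi-continuous hidden Markov models (HMMs). This report measures how much the generalization gains. Fix finitely many membership functions whose largest likelihood ratio satisfies $1<\Lambda<\infty$, and use them to blend a stationary OOM of dimension $m$ and uniform mixing time $r$. In the worst case, the smallest HMM generating exactly the same process has $m^{\Lambda^{r+o(r)}}$ states, where first $m$ and then $r$ tends to infinity. We also treat stationary $m$-dimensional processes on $n$ symbols that forget their past uniformly at a fixed exponential rate $\lambda$. Their worst-case number of hidden states is polynomial in $m$, with an exponent that differs from $\ln n/(4\ln(1/\lambda))$ by at most 1.

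*key words:* observable operator models, hidden Markov models, positive realization, nonnegative rank

**Zusammenfassung.** Wir vergleichen kontinuierlichwertige ("blended") OOMs mit HMMs. Bei festen Zugehörigkeitsfunktionen mit größtem Dichtequotienten $1<\Lambda<\infty$ ersetzt ein stationäres OOM der Dimension $m$ mit gleichmäßiger Mischzeit $r$ im ungünstigsten Fall $m^{\Lambda^{r+o(r)}}$ verborgene Zustände (erst $m\to\infty$, dann $r\to\infty$).

*Stichwörter:* OOMs, HMMs, positive Realisierung, nichtnegativer Rang

## 1 Introduction

Every semi-continuous HMM is a blended OOM [11, Prop. 2]. This report shows how far that statement can be reversed, and how many hidden states the reversal costs.

We first fix notation. Let $E$ be an alphabet of $n\ge2$ symbols. An $m$-dimensional OOM $\mathcal A=(\mathbb R^m,(\tau_a)_{a\in E},w_0)$ describes a symbol process $X$ by

$$P(\bar a)=\mathbf 1\tau_{\bar a}w_0,\qquad \tau_{a_1\ldots a_k}=\tau_{a_k}\cdots\tau_{a_1}.$$

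We allow any nonzero linear functional for $\mathbf 1$, since a change of basis turns it into $(1,\ldots,1)$. The operator $\mu=\sum_a\tau_a$ satisfies $\mathbf 1\mu=\mathbf 1$. All OOMs in this report are *stationary*, i.e., $\mu w_0=w_0$. We write $\Pi=w_0\mathbf 1$, and $\varnothing$ for the empty word.

An *invariant cone* is a convex cone $K$ that contains $w_0$, is mapped into itself by every $\tau_a$, and on which $\mathbf 1\ge0$. The cone generated by the vectors $\tau_{\bar a}w_0$ is an example. Given $K$, we write $w\le w'$ if $w'-w\in K$, and $\sigma\le\sigma'$ if $(\sigma'-\sigma)K\subseteq K$.

*Membership functions* are probability densities $(\nu_a)_{a\in E}$ on an interval $I$. The *blended* OOM has the operators $\tau_x=\sum_a\nu_a(x)\tau_a$ for $x\in I$. Its process $Y$ arises from $X$ by drawing each $Y_t$ independently from $\nu_{X_t}$. We write $\nu_a(J)=\int_J\nu_a$.

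An HMM is a finite Markov chain whose states have arbitrary emission distributions. The *nonnegative rank* $\operatorname{rank}_+M$ of a matrix is the least number of nonnegative rank-one matrices with sum $M$. Suppose that an HMM with $S$ states generates $Y$, that the events $B_x$ concern observations up to some time, and that the events $B'_y$ concern later ones. Conditioning on the hidden state gives

$$S\ge\operatorname{rank}_+\big(P(B_x\cap B'_y)\big)_{x,y}.\tag{1}$$

Some finite-dimensional processes have no HMM at all [8] [12]. Heller [10] characterized those that have one by the existence of a polyhedral invariant cone. Anderson [1] and Vidyasagar [16] obtained realizations from conditions of forgetting and mixing type, and these existence theorems are the closest precursors of our upper bounds. In the other direction, Fanizza, Lumbreras and Winter [7] showed that processes of a fixed dimension can need $\Omega(\epsilon^{-1/2})$ hidden states when their internal memory suffers noise of strength $\epsilon$.

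Here the noise is fixed and the dimension grows. For exact realization in this regime, we know of no earlier polynomial upper bound, and of no lower bound that identifies the exponent.

## 2 Hidden Markov models for blended processes

The answer depends on one property of the membership functions and one property of the discrete OOM.

**Definition 1** *The* likelihood ratio *$\Lambda$ of $(\nu_a)_{a\in E}$ is the least number such that $\nu_a\le\Lambda\nu_b$ almost everywhere for all $a,b$. If there is none, $\Lambda=\infty$. An OOM has* (uniform) mixing time *at most $r$ if, for some invariant cone,*

$$\tfrac12\Pi\le\mu^r\le\tfrac32\Pi.\tag{2}$$

For an HMM with the nonnegative orthant as its cone, (2) says that all $r$-step transition probabilities lie between $1/2$ and $3/2$ times the stationary ones. The definition covers all finite-dimensional processes that are mixing in the sense of ergodic theory:

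**Proposition 1** *A minimal-dimensional OOM of a stationary, mixing process has finite mixing time.*

All proofs are collected in the Appendix. We now state the main result.

**Proposition 2** *Fix $n$ membership functions with $1<\Lambda<\infty$. Let $S(m,r)$ be the least $S$ such that every process blended with them from a stationary OOM of dimension at most $m$ and mixing time at most $r$ is generated by an HMM with at most $S$ states.*

1. *For every $r\ge1$ and all sufficiently large $m$,*
$$S(m,r)\le m^{1+nr\Lambda^r}.$$
*The emission densities can be taken to be mixtures of at most $2^n$ densities that depend only on the membership functions.*
2. *For every $1<\Lambda'<\Lambda$ there is an $r_0$ such that, for every $r\ge r_0$ and all sufficiently large $m$,*
$$S(m,r)\ge m^{(\Lambda')^r}.$$

Thus $S(m,r)$ grows polynomially in $m$, with degree $\Lambda^{r+o(r)}$. Both bounds hold for every family with likelihood ratio $\Lambda$, whatever its shape.

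**Example.** The probability clock [12] is a three-dimensional OOM on $\{a,b\}$. The symbol $b$ resets it, and $\tau_a$ is conjugate to a multiple of a rotation. Its process is an aperiodic renewal process, hence mixing. If the angle is an irrational multiple of $\pi$, Perron–Frobenius theory shows that $P(a^t)$ is not of the form $\phi B^t\psi$ with nonnegative $\phi,B,\psi$.

In [11] the clock is blended via $\nu_a(x)=2-2x$ and $\nu_b(x)=2x$, so that $\Lambda=\infty$. No HMM generates this blend. Indeed, choose sets $J_i$ with $\nu_b(J_i)/\nu_a(J_i)\to0$. Then

$$P(Y_0,\ldots,Y_{t-1}\in J_i)/\nu_a(J_i)^t\to P(a^t).$$

Since eventually $P(Y_t\in J_i)\le\nu_a(J_i)$, every reachable hidden state would emit into $J_i$ with probability $O(\nu_a(J_i))$. A subsequential limit would give the forbidden representation of $P(a^t)$. The same argument works for every family with $\Lambda=\infty$, so Proposition 2 needs $\Lambda<\infty$.

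By contrast, the two-interval process of [11, Section 4.4] records only whether $Y_t\le1/2$. This amounts to using step functions with $\Lambda=3$. That process therefore has a finite HMM.

## 3 Blended OOMs and forgetting processes

The upper bound passes through a class of symbol processes for which the exponent can be located more precisely.

**Definition 2** *Let $A>0$ and $0<\lambda<1$. A stationary symbol process is $(A,\lambda)$-*forgetting *if all words have positive probability and, for all possibly empty words $\bar a,\bar b,\bar c$,*

$$\big|\ln P(\bar c\mid\bar a\bar b)-\ln P(\bar c\mid\bar b)\big|\le A\lambda^{|\bar b|}.$$

In terms of $h_{\bar a}(\bar c)=P(\bar c\mid\bar a)/P(\bar c)$, the condition reads

$$\big|\ln h_{\bar a}(\bar b\bar c)-\ln h_{\bar a}(\bar b)\big|\le A\lambda^{|\bar b|}.\tag{3}$$

**Proposition 3** *Fix $n\ge2$, $A>0$ and $0<\lambda<1$, and put*

$$\gamma=\frac{\ln n}{4\ln(1/\lambda)}.$$

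*As $m\to\infty$, the following holds for the $(A,\lambda)$-forgetting processes on $n$ symbols that have dimension at most $m$.*

1. *Each of them has an HMM with at most $m^{\gamma+1+o(1)}$ states, uniformly over the class.*
2. *Some of them need at least $m^{\gamma-1-o(1)}$ states.*

Blends are connected to this class as follows.

**Proposition 4** *Let $Y$ be blended from a stationary $m$-dimensional OOM of mixing time at most $r$, via $n$ membership functions with $1<\Lambda<\infty$. Put $\eta=1/(3\Lambda^r)$. Then $Y$ is also blended from an $m$-dimensional OOM on at most $2^n$ symbols whose process is $(A,\lambda)$-forgetting, where*

$$A=\eta^{-2}(1-\eta)^{-2},\qquad\lambda=(1-\eta)^{1/r}.$$

*The new membership functions depend only on the old ones.*

Its proof combines two known devices: the staircase decomposition from local differential privacy [13], and the cone contraction used in filter stability [2].

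We conclude this section with the technical core of Proposition 3(1). A *series* over a finite alphabet $\Sigma$ is a real function $f$ on words, also written $\sum_Uf(U)\,U$. It has *size at most $S$* if $f(u_1\ldots u_k)=\phi B_{u_k}\cdots B_{u_1}\psi$ for entrywise nonnegative $S\times S$ matrices $B_u$ and nonnegative vectors $\phi,\psi$.

**Proposition 5** *Let $|\Sigma|\ge2$, and let $V$ be a real normed space of dimension at most $m$. Let $x\in V$ and $y\in V^*$ have norm at most 1, and let $(N_u)_{u\in\Sigma}$ be operators of norm at most $\theta<1$. If $L$ is an integer with $3\sqrt m\,\theta^{2L}\le1$, then the series $U\mapsto1+yN_Ux$ has size at most $37m|\Sigma|^L$.*

Adding a constant to remove negative weights goes back to Turakainen [15]. The issue here is to do so without further damping the operators. Rounding a vector to one of $O(m)$ fixed vectors costs a factor of order $\sqrt m$, which $2L$ steps of contraction pay for. During these steps it suffices to store $L$ letters: first the letters already read, and then a guess of the remaining ones. The square root and this halving explain the 4 in $\gamma$. Proposition 3(2) shows that the 4 is optimal.

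## 4 Constructing OOMs that need many hidden states

The construction has three steps. We first find a function whose nonnegative rank stays large when it is added to a much larger constant. We then plant it in a stationary OOM, which gives Proposition 3(2). Finally we protect it against the noise of blending, which gives Proposition 2(2).

### 4.1 First step: a nearly constant matrix

**Proposition 6** *Fix $n\ge2$, $0<\lambda<1$ and $0<\epsilon<1/2$, and let*

$$L=\left\lfloor\frac{(1-2\epsilon)\ln m}{4\ln(1/\lambda)}\right\rfloor .$$

*For all sufficiently large $m$ there is a function $f:\mathbb Z_n^L\times\mathbb Z_n^L\to[-1,1]$ that is the real part of a linear combination of at most $m^{1-\epsilon/2}$ characters and satisfies*

$$\operatorname{rank}_+\big(1+\rho f(x,y)\big)_{x,y}\ge n^L/m\qquad\text{whenever }\ \lambda^{2L}/L^3\le\rho\le1.$$

Shifted matrices are familiar from extension complexity [5], and so is the hyperplane separation argument that we use (see [14]). Functions of $x+y$ with few Fourier coefficients were used in [6] to separate approximate rank from approximate nonnegative rank. To reach perturbations almost as small as $m^{-1/2}$, we choose the characters by a restricted isometry theorem [9].

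### 4.2 Second step: planting a function in a stationary process

Let $Q$ be a finite alphabet and $F:Q^T\to[-1,1]$. For $0\le j\le T$, let $V_j$ be spanned by the functions on $Q^j$ obtained by fixing the first $T-j$ arguments of $F$. The *width* of $F$ is $\max_j\dim V_j$.

**Proposition 7** *Let $F$ have width at most $d$. Let $\omega$ be a strictly positive distribution on $Q$, let $e:Q\to[-1,1]$ have $\omega$-mean zero, and let $0<\lambda\le1$. There is a stationary OOM on $Q$ of dimension at most $1+(T+1)d$ with the following properties.*

1. *For some $\rho_0\in[\lambda^{T+2}/(32T^2),1]$,*
$$P(a_0\ldots a_{T+1})=\Big(\prod_{t=0}^{T+1}\omega(a_t)\Big)\big(1+\rho_0\,e(a_0)F(a_1\ldots a_T)e(a_{T+1})\big).\tag{4}$$
2. *If $\lambda<1$, the process is $\big(1/(T(1-\lambda)),\lambda\big)$-forgetting.*
3. *Suppose that $F$ vanishes on all words containing a letter of a set $Q_1$, where $\omega(Q_1)=1/s$ for an integer $s$. Then the mixing time is at most $s$.*

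### 4.3 Third step: protection against blending

Let $1<\Lambda'<\Lambda$. There are two symbols, which we call 0 and 1, and a Borel set $J$ such that

$$0<\alpha:=\nu_1(J)/\nu_0(J)<1/\Lambda'.$$

Only these two symbols will occur.

The idea is to let the discrete process erase its memory frequently, so that it mixes, but to announce every erasure by a run of almost $r$ ones. Given that the observations fall into $J$, such a run is suppressed by a factor of about $\alpha^r$. On these observation sequences the memory therefore survives for about $\alpha^{-r}$ steps. The arguments of $f$ are transmitted at a sparse set of times.

Choose an integer $s\ge2$ so large that, with $p=1/s$,

$$q:=\alpha^{1-p}(1-p)^{-2}<1/\Lambda'.$$

Put $\bar\alpha=1-p+p\alpha$ and $k=r-s+1$, where $r$ is large enough that $k\ge2$.

For independent binomial variables $Z\sim\mathrm{Bin}(\ell,p)$ and $Z'\sim\mathrm{Bin}(\ell,p\alpha/\bar\alpha)$, let $\beta=\mathbb E\,\mathrm{sign}(Z-Z')$. Since $\alpha<\bar\alpha$, Hoeffding's inequality lets us choose $\ell$ such that

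$$\ell\le C_0k,\qquad\beta\ge\exp(-q^k),\tag{5}$$

where $C_0$ depends only on $\alpha$ and $s$. Define

$$C_1=1+\frac{2sC_0}{\alpha(1-q)},\qquad\lambda_*=\exp(-C_1kq^k).$$

Take $L$ and $f$ from Proposition 6, with $n=2$, $\epsilon=1/4$ and $\lambda=\lambda_*$. Identifying $\mathbb Z_2$ with $\{\pm1\}$, regard $f$ as a multilinear polynomial in $2L$ variables.

Let $Q=\{0,1\}^2$, with letters written $(\zeta,\xi)$. Under $\omega$ the two bits are independent, and each equals 1 with probability $p$. Let $e(\zeta,\xi)=p-\zeta$ and $T=k-1+4\ell Ls$. Call the times $k-1+s,\ k-1+2s,\ \ldots,\ T$ *marked*. Divide them, in order, into groups $G_1^+,G_1^-,\ldots,G_{2L}^+,G_{2L}^-$ of size $\ell$. Put

$$d_i=\mathrm{sign}\Big(\sum_{t\in G_i^+}\xi_t-\sum_{t\in G_i^-}\xi_t\Big),\qquad
F=\beta^{2L}f(d_1/\beta,\ldots,d_{2L}/\beta)\prod_{t=1}^T(1-\zeta_t).\tag{6}$$

Apply Proposition 7 to $F$ with $\lambda=1$, obtaining a process $(\zeta_t,\xi_t)_{t\ge0}$. The process to be blended, indexed from time $k-1$, is

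$$X_t=\max(\xi_t,\zeta_t,\zeta_{t-1},\ldots,\zeta_{t-k+1}).\tag{7}$$

## 5 Discussion

For stationary, mixing sources and membership functions of bounded likelihood ratio, blending an OOM yields only processes that HMMs can also generate, with other emission densities. What it saves is states. At a fixed mixing time the saving is at most polynomial, and the degree of the polynomial can grow exponentially with the mixing time.

The base of this growth is $\Lambda$. It depends on the most informative observations, however rare they are. The learning procedure of [11] depends instead on the inner products $\langle\nu_a,\nu_b\rangle$, which are averages. Membership functions can thus be almost indistinguishable to the learner and still permit a very large saving.

Our results concern exact generation and the worst case, and the examples involve a random choice of characters. Two gaps remain: the term $o(r)$ in Proposition 2, and the position of the exponent within $[\gamma-1,\gamma+1]$ in Proposition 3.

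## 6 Appendix: Proofs

Propositions 4–7 are proved independently of one another. Proposition 3 uses Propositions 5–7, and Proposition 2 uses Propositions 3, 4, 6 and 7.

### 6.1 Proof of Proposition 1

Let $K$ be generated by the vectors $\tau_{\bar a}w_0$. By minimality these vectors span $\mathbb R^m$, and the functionals $\mathbf 1\tau_{\bar c}$ span its dual. Mixing therefore implies $\mu^t\to\Pi$.

Choose a basis $(\tau_{\bar a_i}w_0)_{i\le m}$. Since $w_0=\mu^{|\bar a_i|}w_0\ge\tau_{\bar a_i}w_0$, we have $w_0\ge\frac1m\sum_i\tau_{\bar a_i}w_0$. Hence $w_0$ is interior to $K$.

On $K$ we have $0\le\mathbf 1\tau_{\bar c}w\le\mathbf 1w$, so $\{w\in K:\mathbf 1w=1\}$ is bounded and generates $K$. On this set, $\mu^tw-\frac12w_0$ and $\frac32w_0-\mu^tw$ converge uniformly to the interior point $\frac12w_0$. This gives (2) for large $t$. □

### 6.2 Proof of Proposition 2

For point 1, apply Proposition 4 and then Proposition 3(1). The alphabet has at most $2^n$ symbols and $\ln(1/\lambda)\ge\eta/r$, so

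$$\gamma\le\tfrac34(\ln2)\,nr\Lambda^r<nr\Lambda^r.$$

In the resulting HMM, replace each emitted symbol by a draw from its new membership function.

For point 2 we analyze the process of Section 4.3. Fix $r$ and let $m$ grow, so that $L$ and $T$ are of order $\ln m$.

*Dimension and mixing time.* The expression $b_1\cdots b_{2L}\,f(d_1/b_1,\ldots,d_{2L}/b_{2L})$ is a multilinear polynomial in $(b,d)$. Its modulus is at most 1 at the vertices of $[-1,1]^{4L}$, hence on the whole cube. Taking all $b_i=\beta$ shows that $|F|\le1$.

A cut in time splits the arguments of at most one $d_i$, and the corresponding partial sum has at most $2\ell+1$ values. Thus each monomial of $f$ contributes at most $2\ell+1$ to the width, and $F$ has width at most $(2\ell+1)m^{7/8}$. By Proposition 7(3) with $Q_1=\{\zeta=1\}$, the OOM $(\tau_a)_{a\in Q}$ has mixing time at most $s$, say with cone $K$.

To describe (7), store the last $k-1$ letters. Use the state space spanned by the vectors $[u]\otimes w$ with $u\in Q^{k-1}$, the functional $[u]\otimes w\mapsto\mathbf 1w$, and the starting vector $\sum_u[u]\otimes\tau_uw_0$. A letter $a$ sends $[u]\otimes w$ to $[u'a]\otimes\tau_aw$, where $u'$ is $u$ without its first letter. Assign this transition to the symbol that (7) computes from $ua$.

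This is a stationary OOM of $X$ with invariant cone $\sum_u[u]\otimes K$. The $r$-th power of its summed operator sends

$$[u]\otimes w\ \mapsto\ \sum_{v\in Q^{k-1}}[v]\otimes\tau_v\mu^sw,$$

because $r=s+k-1$. Hence its mixing time is at most $r$. Its dimension is $O(m^{7/8}\ln m)$, which is at most $m$ for large $m$.

*A matrix of observation probabilities.* For $x\in\{\pm1\}^{2L}$ let

$$\mathcal T(x)=\{k-1,\ldots,T+1\}\setminus\bigcup_iG_i^{x_i}.$$

Its cardinality $h$ does not depend on $x$. Define

$$M(x)=\frac{P(Y_t\in J\text{ for all }t\in\mathcal T(x))}{\nu_0(J)^h}=\mathbb E\prod_{t\in\mathcal T(x)}\alpha^{X_t}.$$

View $M$ as a matrix indexed by the two halves of $x$. If $Y$ has an HMM with $S$ states, then (1), with the cut at the last time of $G_L^-$, gives $\operatorname{rank}_+M\le S$.

Insert (4) into this expectation. The first term, $M_0$, is the same expectation for independent letters. In the second term, $F$ forces $\zeta_1=\cdots=\zeta_T=0$, which has $\omega$-probability $(1-p)^T$. On this event,

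$$X_{k-1}=\max(\xi_{k-1},\zeta_0),\qquad X_t=\xi_t\ \ (k\le t\le T),\qquad X_{T+1}=\max(\xi_{T+1},\zeta_{T+1}).$$

Each end contributes an independent factor

$$c_1=\mathbb E_\omega\big[(p-\zeta)\alpha^{\max(\xi,\zeta)}\big]=p(1-p)(\bar\alpha-\alpha)>0.$$

Each of the other $h-2$ weights $\alpha^{\xi_t}$ contributes a factor $\bar\alpha$ and tilts the mean of $\xi_t$ from $p$ to $p\alpha/\bar\alpha$. Under the tilted law the $d_i$ are independent, with means $\beta x_i$. Multilinearity in (6) now gives the exact identity

$$M=M_0+cf,\qquad c=\rho_0c_1^2(1-p)^T\bar\alpha^{h-2}\beta^{2L}.\tag{8}$$

*A bound on $M_0$.* Let $W$ be the set of $t\in\{k-1,\ldots,T+1\}$ for which one of $\zeta_{t-k+1},\ldots,\zeta_t$ equals 1. For independent letters, any given value of $W$ has probability at most $(1-p)^{T-k-|W|}$, since $\zeta_t=0$ at all other times in this range. Averaging over the $\xi_t$ gives the factor $\bar\alpha^h(\alpha/\bar\alpha)^{|W\cap\mathcal T(x)|}$.

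An interval of length $j$ contains at most $pj+1$ marked times, and $\bar\alpha\ge1-p$. After $\bar\alpha^h(1-p)^{T-k}$ is taken out, a maximal interval of $W$ of length $j$ therefore contributes a factor of at most

$$\alpha^{(1-p)j-1}(1-p)^{-2j}=q^j/\alpha.$$

Such an interval has $j\ge k$ unless it touches an end of the range. Summing over the lengths of the two end intervals, and over the starting points and lengths of the others, we obtain

$$M_0(x)\le B:=\bar\alpha^h(1-p)^{T-k}\Big(1+\frac1{\alpha(1-q)}\Big)^2\exp\Big(\frac{Tq^k}{\alpha(1-q)}\Big).\tag{9}$$

*Replacing $M_0$ by a constant.* For independent letters, the two sides of the cut are independent given the last $k-1$ bits $\zeta_t$ on its left. Hence $M_0=\sum_{i=1}^Ru_i\otimes v_i$ with $R=2^{k-1}$ and nonnegative vectors $u_i,v_i$. By (9) we may rescale so that $u_i\le B$ and $v_i\le1$ entrywise. The entrywise identity

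$$B-u_i\otimes v_i=(B-u_i)\otimes1+u_i\otimes(1-v_i)$$

shows that $\operatorname{rank}_+(RB-M_0)\le2R$. Adding this matrix to (8) gives

$$\operatorname{rank}_+(1+\rho f)\le S+2R,\qquad\rho=\frac c{RB}\le1.$$

By (5), (8), (9) and the choice of $C_1$, we have $\rho\ge c'L^{-2}\lambda_*^{2L}$, with $c'>0$ independent of $m$. For large $m$, Proposition 6 applies and yields $S\ge2^L/m-2R$. Therefore

$$\liminf_{m\to\infty}\frac{\ln S(m,r)}{\ln m}\ge\frac{\ln2}{8C_1kq^k}-1.$$

Since $1/q>\Lambda'$ and $k=r-s+1$, the right side exceeds $(\Lambda')^r$ for all large $r$. □

### 6.3 Proof of Proposition 3

We begin with point 2. Take $f$ from Proposition 6. Apply Proposition 7 with $Q=\mathbb Z_n$, uniform $\omega$, $T=2L$ and $F=f$, and with $e(0)=1$, $e(1)=-1$ and $e=0$ elsewhere. Characters are products of functions of single letters, so the width is at most $2m^{1-\epsilon/2}$. For large $m$, the process thus has dimension at most $m$ and is $(A,\lambda)$-forgetting.

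By (4), the matrix $(P(0\,x\,y\,0))_{x,y}$ is a positive multiple of $1+\rho_0f$, and $\rho_0\ge\lambda^{2L}/L^3$ for large $m$. By (1), an HMM needs at least $n^L/m\ge m^{(1-2\epsilon)\gamma-1}/n$ states. Since $\epsilon$ is arbitrary, point 2 follows.

For point 1 we use the standard constructions for weighted automata over the nonnegative reals [4, Ch. 1]. Size is subadditive under sums and concatenation products of series. If $f(\varnothing)=0$, the star $f^*=\sum_{j\ge0}f^j$ has size at most one more than that of $f$. The entries of the star of a matrix of such series are obtained by these operations, in a number of steps that depends only on the order of the matrix. We write $\mathbf X^+=\mathbf X\mathbf X^*$.

*A rank-one part and a small part.* Let $V$ be the span of the functions $h_{\bar a}$. It has dimension at most $m$. For functions on words, use the Hölder norm familiar from the theory of transfer operators,

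$$\|h\|=\sup_{\bar c}|h(\bar c)|+\sup_{\bar b,\bar c}\lambda^{-|\bar b|}|h(\bar b\bar c)-h(\bar b)|.$$

It is submultiplicative under pointwise products. Put $c=e^{-A}$ and $C=(1+A)e^A$. By (3), $c\le h_{\bar a}\le1/c$ and $\|h_{\bar a}\|\le C$.

Choose a block length $\ell$ so large that $\theta:=12C\lambda^\ell/c\le c/C$, and let $\Sigma=E^\ell$. For $u\in\Sigma$ define

$$(M_uh)(\bar c)=h_u(\bar c)\,h(u\bar c),\qquad R_uh=h(u)\,h_u,\qquad N_u=M_u-R_u.$$

These operators act on $V$, because $M_uh_{\bar a}=h_{\bar a}(u)h_{\bar au}$. From $N_uh=h_u\cdot(h(u\,\cdot)-h(u))$ we get

$$\|N_u\|\le2C\lambda^\ell,\qquad(N_uh)(\varnothing)=0.\tag{10}$$

Consider the series $W$ over $\Sigma$ given by $W(\varnothing)=1$ and

$$W(u_1\ldots u_j)=\frac{P(u_1\ldots u_j)}{P(u_1)\cdots P(u_j)}=(M_{u_j}\cdots M_{u_2}h_{u_1})(\varnothing).$$

Define $\Sigma\times\Sigma$ matrices of series by

$$\mathbf R_{uv}=h_u(v)\,v,\qquad\mathbf G_{uv}=\sum_{U\ne\varnothing}(N_Uh_u)(v)\,Uv.$$

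Expand each $M_u$ as $R_u+N_u$. By (10), only terms whose last operator is an $R_u$ survive. Cutting them after every $R_u$ gives

$$W=1+\sum_{u,v}u\,\big[(\mathbf R+\mathbf G)^*\big]_{uv}.\tag{11}$$

*Removing the negative coefficients.* Let $\mathbf B=\sum_{j\ge1}6^{-j}\mathbf R^{j+1}$. The scalar identity

$$1-z+\frac{z^2/6}{1-z/6}=\frac{(1-z/2)(1-2z/3)}{1-z/6}$$

shows that

$$\mathbf H:=(1-\mathbf R+\mathbf B)^{-1}=(\tfrac23\mathbf R)^*\big(1+\tfrac13\mathbf R(\tfrac12\mathbf R)^*\big).$$

Since $1-\mathbf R-\mathbf G=\mathbf H^{-1}-(\mathbf B+\mathbf G)$, we have

$$(\mathbf R+\mathbf G)^*=\big(\mathbf H(\mathbf B+\mathbf G)\big)^*\mathbf H.\tag{12}$$

Let $(\mathbf R_0)_{uv}=c\,v$ and $\mathbf B_0=\sum_{j\ge1}6^{-j}\mathbf R_0^{j+1}$. The matrix $\mathbf D=\mathbf R-\mathbf R_0$ has nonnegative coefficients, and telescoping gives

$$\mathbf B-\mathbf B_0=(\mathbf R_0/6)^+\,\mathbf D\,(\mathbf R/6)^*+\mathbf D\,(\mathbf R/6)^+.$$

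Thus the entries of $\mathbf H$ and of $\mathbf B-\mathbf B_0$ have sizes bounded in terms of $|\Sigma|$. With $\hat N_u=6N_u/c$, the remaining part of $\mathbf B+\mathbf G$ is

$$(\mathbf B_0+\mathbf G)_{uv}=\sum_{U\ne\varnothing}c\,(c/6)^{|U|}\Big(1+\big(\hat N_Uh_u/c\big)(v)\Big)\,Uv,$$

where $|U|$ counts letters of $\Sigma$.

Split this sum according to the first letter $u_1$ of $U$. We have $\|\hat N_u\|\le\theta$ and $\|\hat N_{u_1}h_u/c\|\le\theta C/c\le1$, and evaluation at $v$ has norm at most 1. Proposition 5 therefore applies to each part, with $L=\lceil\ln(9m)/(4\ln(1/\theta))\rceil$. The factor $(c/6)^{|U|}$ only rescales the matrices.

By (11) and (12), the size of $W$ is at most a constant, depending on $n,A,\lambda,\ell$, times

$$m^{1+\ell\ln n/(4\ln(1/\theta))}.\tag{13}$$

Multiplying the matrix of each letter $u$ by $P(u)$ gives the same bound for the series $P$ over $\Sigma$. The exponent in (13) tends to $1+\gamma$ as $\ell\to\infty$.

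*Normalization.* Write $P(U)=\phi B_U\psi$ with nonnegative entries, and delete the coordinates that vanish in all vectors $B_U\psi$. Let $B=\sum_uB_u$. Since $\phi B^jB_U\psi=P(U)$ for all $j$ and $U$, the vectors $\phi B^j$ are bounded. A limit point $\phi'$ of their Cesàro averages satisfies $\phi'B=\phi'$ and $\phi'B_U\psi=P(U)$.

Coordinates with $\phi'_i=0$ lead only to other such coordinates, and can be deleted. Start in $i$ with probability $\phi'_i\psi_i$, and move from $i$ to $j$ while emitting the block $u$ with probability $\phi'_jB_u(j,i)/\phi'_i$. This chain generates $P$ block by block.

To emit single symbols, use states $(u,j,t)$ with $1\le t\le\ell$, each emitting the $t$-th symbol of $u$. This multiplies the number of states by the constant $\ell n^\ell$. Because the output is stationary, the initial distribution may be replaced by the limit of its time averages, which makes the chain stationary too. □

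### 6.4 Proof of Proposition 4

Let $t(x)=\max_a\nu_a(x)$. Almost everywhere we can write $\nu_a(x)=t(x)\big(\theta_a(x)+(1-\theta_a(x))/\Lambda\big)$ with measurable $\theta_a(x)\in[0,1]$. For $v\in\{1,1/\Lambda\}^E$ put

$$c_v(x)=t(x)\prod_{a:\,v_a=1}\theta_a(x)\prod_{a:\,v_a\ne1}(1-\theta_a(x)).$$

Then $\nu_a=\sum_vv_ac_v$. Let $C_v=\int c_v$, discard the $v$ with $C_v=0$, and define $g_v=c_v/C_v$ and $\sigma_v=C_v\sum_av_a\tau_a$. We obtain

$$\tau_x=\sum_vg_v(x)\sigma_v,\qquad\sum_v\sigma_v=\mu,\qquad C_v\Lambda^{-1}\mu\le\sigma_v\le C_v\mu.$$

So $Y$ is blended from the stationary OOM $(\sigma_v)$ via the densities $g_v$, and all words of this OOM have positive probability. By (2), for each word $u$ of length $r$ there is a number $\kappa_u>0$ with

$$\eta\kappa_u\Pi\le\sigma_u\le\kappa_u\Pi.$$

Let $w$ be the normalized state after a history $\bar a$. It follows that $\eta\,\sigma_uw_0\le\sigma_uw\le\eta^{-1}\sigma_uw_0$. Hence $h_{\bar a}$ takes values in $[\eta,1/\eta]$ on words of length at least $r$, and by summation on all words.

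Next suppose that $\alpha z'\le z\le\beta z'$, where $z'\in K$ and $\mathbf 1z'>0$. Put $\delta=\mathbf 1z/\mathbf 1z'\in[\alpha,\beta]$. Then

$$\sigma_u(z-\alpha z')\ge\eta\kappa_u(\delta-\alpha)\Pi z'\ge\eta(\delta-\alpha)\sigma_uz',$$

and likewise $\sigma_u(\beta z'-z)\ge\eta(\beta-\delta)\sigma_uz'$. Each further block of $r$ symbols thus replaces $[\alpha,\beta]$ by a subinterval that is $1-\eta$ times as long. Any further symbols preserve the inequalities.

With $j=\lfloor|\bar b|/r\rfloor$, the numbers $h_{\bar a}(\bar b)$ and $h_{\bar a}(\bar b\bar c)$ therefore differ by at most $\eta^{-1}(1-\eta)^{j-1}$. Both are at least $\eta$, so their logarithms differ by at most $\eta^{-2}(1-\eta)^{j-1}\le A\lambda^{|\bar b|}$. □

### 6.5 Proof of Proposition 5

We use a result of Barvinok [3, Lemma 3.1]. The unit ball of a real normed space of dimension at most $m$ contains a symmetric set of at most $8m$ points whose convex hull contains the ball of radius $1/(3\sqrt m)$. Let $\Xi$ be this set together with $x$.

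For $\|z\|\le1$, let $f_z(U)=1+yN_Uz\ge0$. Let $\mathcal K$ be the convex cone generated by three kinds of series:

- $f_{N_U\xi}$, for $\xi\in\Xi$ and $|U|\le L$;
- the concatenation products $U'f_\xi$, for $\xi\in\Xi$ and $1\le|U'|\le L$;
- the single words $U'$, for $|U'|<L$.

There are at most $(4|\Xi|+1)|\Sigma|^L\le37m|\Sigma|^L$ generators, and $f_x$ is one of them.

We claim that $\mathcal K$ is closed under every shift $f\mapsto f(u\,\cdot)$. This is immediate for all generators except the $f_{N_U\xi}$ with $|U|=L$. For these,

$$f_{N_U\xi}=\sum_{|U'|<L}f_{N_U\xi}(U')\,U'+\sum_{|U'|=L}U'f_{N_{UU'}\xi}.$$

In the last sum, $\|N_{UU'}\xi\|\le\theta^{2L}\le1/(3\sqrt m)$. Since $f_z$ is affine in $z$, each $f_{N_{UU'}\xi}$ is a convex combination of the $f_{\xi'}$ with $\xi'\in\Xi$. Thus $f_{N_U\xi}$ is a nonnegative combination of generators of the other two kinds, and the claim follows.

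Enumerate the generators as $f_i$, and write $f_i(u\,\cdot)=\sum_jB_u(j,i)f_j$ with $B_u(j,i)\ge0$. Put $\phi_j=f_j(\varnothing)$, and let $\psi$ be the unit vector that selects $f_x$. This is the required representation. □

### 6.6 Proof of Proposition 6

Let $G=\mathbb Z_n^L$, $N=|G|$ and $d=m^{1-\epsilon}$. If $d>N$, take $f=0$. Otherwise we use Haviv and Regev [9, Theorem 3.1], applied to the character table of $G$. For sufficiently large $d\le N$, it provides a list of $\ell=O(d\ln^3N)$ characters $\chi_j$, with repetitions allowed, such that every $\alpha\in\mathbb C^G$ satisfies

$$\frac1\ell\sum_{j=1}^\ell\Big|\sum_x\alpha(x)\chi_j(x)\Big|^2\le2\|\alpha\|_2^2+\frac{\|\alpha\|_1^2}{d}.\tag{14}$$

For large $m$ we have $\ell\le m^{1-\epsilon/2}$ and $8\ell\le N^3$.

Let $g=\operatorname{Re}\sum_js_j\chi_j$, where the $s_j$ are independent and uniform on the unit circle, and let $t=\sqrt{8\ell\ln N}$. By Hoeffding's inequality and a union bound, $\max|g|>t$ has probability at most $2N^{-3}$. The mean of $g^2$ over $G$ has expectation $\ell/2$ and never exceeds $\ell^2$. Hence some choice of the $s_j$ has $\max|g|\le t$ and mean square at least $\ell/4$. Replacing $g$ by $-g$ if necessary, we may assume that its mean is nonnegative. Put $f(x,y)=g(x+y)/t$.

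Suppose that

$$M:=N^{-2}(1+\rho f)=\sum_{i=1}^Sp_i\,\alpha_i\otimes\beta_i,$$

with $p_i\ge0$ and probability vectors $\alpha_i,\beta_i$. All row and column sums of $M$ are at most $2/N$. Therefore $\sum_ip_i\le2$ and $p_i\|\alpha_i\|_2^2\le p_i\max\alpha_i\le2/N$, and the same bound holds for $\beta_i$. By (14) and the inequality $ab\le(a^2+b^2)/2$,

$$\frac{\rho\ell}{4t}\le\sum_{x,y}M(x,y)g(x+y)\le\ell\sum_ip_i\Big(\|\alpha_i\|_2^2+\|\beta_i\|_2^2+\frac1d\Big)\le\ell\Big(\frac{4S}N+\frac2d\Big).$$

Now $t/d=O(m^{-1/2+\epsilon/2}\ln^2m)$, whereas $\rho\ge m^{-1/2+\epsilon}/L^3$. For large $m$ this gives $\rho\ge24t/d$, and hence $S\ge N/d\ge N/m$. □

### 6.7 Proof of Proposition 7

Give $V=V_0\oplus\cdots\oplus V_T$ the maximum of the supremum norms. Let $D_a$ map $V_j$ to $V_{j-1}$ by fixing the first argument to be $a$, and let it vanish on $V_0$. Let $y(z)$ be the component of $z$ in $V_0\subseteq\mathbb R$. Then $D_a$, $y$ and $F\in V_T$ have norm at most 1.

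Put $\kappa=\lambda/(4T)$. On $\mathbb R\oplus V$ define $w_0=(1,0)$, $\mathbf 1(t,z)=t$ and

$$\tau_a(t,z)=\omega(a)\big(t+\kappa e(a)y(z),\ \ \kappa e(a)tF+(\lambda-2\kappa)D_az\big).$$

If $\|z\|\le t$, the first entry in the bracket is at least $(1-\kappa)t$, and the second has norm at most $(\lambda-\kappa)t$. So $K=\{(t,z):\|z\|\le t\}$ is an invariant cone, and all words get positive weight. With $\bar D=\sum_a\omega(a)D_a$, we have

$$\mu(t,z)=\big(t,(\lambda-2\kappa)\bar Dz\big).$$

Hence $\mathbf 1\mu=\mathbf 1$ and $\mu w_0=w_0$, and we have a stationary OOM.

*Point 1.* A contribution that leaves the first coordinate takes one step to enter $V_T$, then $T$ steps to reach $V_0$, and one step to return. Exactly one such excursion fits into a word of length $T+2$. This gives (4) with $\rho_0=\kappa^2(\lambda-2\kappa)^T$. The stated bound follows from $(1-1/(2T))^T\ge1/2$.

*Point 2.* Normalized states are $(1,z)$ with $\|z\|\le1$. Their update $\Phi_a$ satisfies

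$$\Phi_a(z)-\Phi_a(z')=\frac{(\lambda-2\kappa)D_a(z-z')-\kappa e(a)\,y(z-z')\,\Phi_a(z')}{1+\kappa e(a)y(z)}.$$

Its Lipschitz constant is thus at most $(\lambda-\kappa)/(1-\kappa)\le\lambda$. The next letter has probability $\omega(a)(1+\kappa e(a)y(z))$, whose logarithm is $2\kappa$-Lipschitz in $z$. The state after $\bar a$ is within distance 1 of the starting state. Summing over the letters of $\bar c$, we find

$$\big|\ln P(\bar c\mid\bar a\bar b)-\ln P(\bar c\mid\bar b)\big|\le\frac{2\kappa\lambda^{|\bar b|}}{1-\lambda}\le\frac{\lambda^{|\bar b|}}{T(1-\lambda)}.$$

*Point 3.* Here $D_a=0$ for $a\in Q_1$, so $\|\bar D^s\|\le(1-1/s)^s\le1/2$. For $(t,z)\in K$ we get $\mu^s(t,z)=(t,z')$ with $\|z'\|\le t/2$. Both $(t/2,z')$ and $(t/2,-z')$ lie in $K$, which is (2) for $r=s$. □
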